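# Nonconvex-Strongly-Concave Minimax Problems with Biased Gradients: The Oracle Complexity Is exp(Θ(κδ²/ε²))

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much gradient bias can be tolerated in minimax problems that are nonconvex in one variable and strongly concave in the other. Let $\kappa$ be the condition number, let each gradient carry an arbitrary error of norm at most $\delta$, and let the goal be a point with gradient norm at most $\epsilon$, where $\delta\le\epsilon/200$. In nonconvex minimization such errors cost a constant factor. We show that in the minimax setting the oracle complexity is $\exp(\Theta(\kappa\delta^2/\epsilon^2))$, up to polynomial factors. The upper bound is attained by a deterministic method and does not depend on the dimension. The lower bound holds for all randomized methods, already in dimension $O(\kappa^5)$. In higher dimension it holds even when function values and minimization gradients are exact. Polynomial complexity is therefore possible exactly when $\delta/\epsilon=O(\sqrt{\log\kappa/\kappa})$. For relative errors, we locate the threshold at $\kappa^{-1/2}$, up to a factor $\sqrt{\log\kappa}$.

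## 1 Introduction

The gradients available to a learning algorithm are often biased. Rounding, compression, finite differences, Byzantine-robust aggregation and statistical queries all produce errors that averaging does not remove [1, 9, 10]. Their effect on minimization has been studied at length [1, 6, 7]. In particular, gradient descent finds an $\epsilon$-stationary point of a smooth nonconvex function at its usual rate whenever the error is below $\epsilon/4$.

Here we ask the same question for the minimax problem

$$\min_{x\in\mathbb R^{d_1}}\ \max_{y\in\mathbb R^{d_2}} f(x,y),\tag{1}$$

where $f$ is $L$-smooth, possibly nonconvex in $x$, and $\mu$-strongly concave in $y$. This is a standard model of adversarial and distributionally robust training. We write $\kappa=L/\mu$ and denote the initial optimality gap by $\Delta$. If the error $\delta$ is a small fraction of $\epsilon$, one query tells us whether a given point is nearly stationary. The question is whether such a point can also be found efficiently.

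Without bias, the complexity of (1) is well understood. With exact gradients it is $\tilde\Theta(\sqrt\kappa L\Delta/\epsilon^2)$ [11, 12, 22]. With unbiased stochastic gradients it remains polynomial at every noise level [23], and matching lower bounds have recently been proved [21, 24]. Exponential lower bounds are known for constrained problems in which concavity is dropped [2, 5].

Much less is known when the gradients are biased. The closest work is that of Vasin et al. [16] on strongly monotone problems. They find the relative error at which particular methods, namely gradient descent ascent and extragradient, lose linear convergence. Vasin and Gasnikov [15] show that a fixed relative error rules out the optimal accelerated rate in convex minimization, where the complexity nevertheless stays polynomial. Analyses of (1) take the bias small enough that its amplification by the inner problem is negligible. To our knowledge, it was not known whether this is necessary, or whether a better method could tolerate $\delta$ proportional to $\epsilon$.

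**Our Contributions.** We answer this question. The governing quantity is

$$H:=\kappa\delta^2/\epsilon^2 .$$

(i) We design a method, Recursive Certificate Ascent (`RCA`), that finds an $\epsilon$-stationary point for every $\delta\le\epsilon/200$. It uses $\tilde O(\kappa(1+L\Delta/\epsilon^2))\,e^{O(H)}$ queries in any dimension.

(ii) We prove that every randomized method needs $e^{\Omega(H)}$ queries, even when $L\Delta/\epsilon^2$ is a constant and the dimension is $O(\kappa^5)$. When $\delta/\epsilon$ is constant, this is exponential in $\kappa$ and in a power of the dimension.

(iii) For relative error $\alpha$, the same instance gives the lower bound $e^{\Omega(\alpha^2\kappa)}$. We show that smoothed gradient descent ascent has polynomial complexity for $\alpha\le1/(60\sqrt\kappa)$.

| Gradient oracle | Upper bound | Lower bound |
|---|---|---|
| Exact [11, 12, 22] | $\tilde O(\sqrt\kappa\,\epsilon^{-2})$ | $\Omega(\sqrt\kappa\,\epsilon^{-2})$ |
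| Unbiased, unit variance [21, 23, 24] | $O(\kappa\epsilon^{-4})$ | $\Omega(\kappa\epsilon^{-4})$ |
| Absolute error $\delta$ (Theorems 1, 3) | $\tilde O(\kappa\epsilon^{-2})\,e^{O(H)}$ | $e^{\Omega(H)}$ |
| Relative error $\alpha$ (Theorems 2, 3) | polynomial if $\alpha\le1/(60\sqrt\kappa)$ | $e^{\Omega(\alpha^2\kappa)}$ |

*Table 1. Oracle complexity of (1), with $L$ and $\Delta$ suppressed. The first two rows use the stationarity measures and algorithm classes of the cited works.*

Section 2 fixes the model. Section 3 presents the two algorithms, and Section 4 presents the lower bound. Section 5 lists what remains open. All proofs are in the appendices.

## 2 Preliminaries

We write $z=(x,y)$ and use Euclidean norms. The letter $C$ denotes absolute constants, which may change from line to line.

**Assumption 1.**

- The gradient $\nabla f$ is $L$-Lipschitz on $\mathbb R^{d_1+d_2}$.
- For each $x$, the function $f(x,\cdot)$ is $\mu$-strongly concave.
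- With $\Phi(x):=\max_yf(x,y)$, the starting point $z_0=(x_0,y_0)$ satisfies $\Phi(x_0)-\inf\Phi\le\Delta$ and $\|\nabla f(z_0)\|\le\Gamma$.

### 2.1 Biased gradient oracles

A query at $z$ returns a vector $(p,q)$ that approximates $(\nabla_xf(z),\nabla_yf(z))$. We consider two error models.

**Assumption 2 (Absolute error).** Every answer satisfies $\|(p,q)-\nabla f(z)\|\le\delta$.

**Assumption 3 (Relative error).** Every answer satisfies $\|(p,q)-\nabla f(z)\|\le\alpha\|\nabla f(z)\|$.

In our upper bounds the errors may depend on the entire history. In our lower bound the answer is a fixed function of the query.

### 2.2 Complexity measure

**Definition 2.1.** A point $z$ is *$\epsilon$-stationary* if $\|\nabla f(z)\|\le\epsilon$.

We count the queries needed to output such a point. The other common criterion, $\|\nabla\Phi(x)\|\le\epsilon$, is unattainable when $\delta\gg\epsilon/\kappa$, however many queries are made. Indeed, the functions $f_\pm=Lxy-\mu y^2/2\pm\delta y$ admit a common oracle, while $\Phi_\pm'(x)=\kappa(Lx\pm\delta)$. Definition 2.1 has no such obstruction.

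## 3 Algorithms for Minimax Problems with Biased Gradients

Replacing $f(z)$ by $(L/\epsilon^2)f(\epsilon z/L)$, we describe and analyze both algorithms for $L=\epsilon=1$. Then $\mu=1/\kappa$ and $H=\kappa\delta^2$. The theorems are stated in the original units. For a *center* $c\in\mathbb R^{d_1}$, define

$$f_c(x,y)=f(x,y)+2\|x-c\|^2,\qquad \psi_c(y)=\min_xf_c(x,y),\qquad M(c)=\min_x\max_yf_c(x,y).$$

Thus $M$ is a Moreau envelope of $\Phi$, and $\inf\Phi\le M(c)\le\Phi(c)$.

### 3.1 Recursive Certificate Ascent

Let Assumption 2 hold with $\delta\le1/200$. We may assume $\delta\ge1/(200\sqrt\kappa)$, since increasing $\delta$ to this value adds less than one to $H$.

The first ingredient finds an approximate saddle point of $f_c$. It uses the multi-step ascent of Nouiehed et al. [13], run with biased gradients down to the accuracy that the bias allows, as in Wang et al. [17].

> **Algorithm 1: `MSA`$(c,z)$.** Repeat the following.
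>
> 1. Query $z=(x,y)$ and set $w=p+4(x-c)$.
> 2. If $\|w\|>3\delta$, set $x\leftarrow x-w/5$. Otherwise, if $\|q\|>7\delta$, set $y\leftarrow y+q/2$. Otherwise return $z$.

This determines $\nabla M(c)$ only up to an error of order $\sqrt H$, which is too coarse for descent when $H$ is large. We therefore raise certified lower bounds instead.

The method runs in epochs. Each epoch has a root center $c^\circ$ and a point $z^\circ=(x^\circ,y^\circ)$ returned by `MSA` at $c^\circ$. Define

$$r(y)=2\delta\sqrt{\|y-y^\circ\|^2+(2\kappa\delta)^2},\qquad h_c(x,y)=f_c(x,y)+r(y)-f_{c^\circ}(z^\circ).$$

The term $r$ offsets the error made when biased gradients are integrated over a long distance in $y$.

**Definition 3.1.** A triple $(y,u,v)$ is a *certificate at $c$* with *value* $v$ if

$$h_c(x,y)\ge v+\|x-u\|^2\quad\text{for all }x.$$

Set $s=1/400$, $\gamma=24s^2$ and $K=\lceil(226H+6)/\gamma\rceil$. The procedure `Raise` increases the value of a certificate by $\gamma$. It does so either with one query or with two recursive calls at a nearby center, where the value is lower.

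At depth $K$ the procedure compares a point $z'=(x',y')$ directly with the root. Let $J=1+\lceil\|z'-z^\circ\|^2\rceil$, let $g_j$ be the oracle's answer at $z^\circ+(j/J)(z'-z^\circ)$, and put

$$v'=\frac1J\sum_{j=0}^{J-1}\langle g_j,z'-z^\circ\rangle+2\|x'-c\|^2-2\|x^\circ-c^\circ\|^2+r(y')-\delta\|z'-z^\circ\|-1.\tag{2}$$

> **Algorithm 2: `RCA`.** Set $c^\circ=x_0$ and $z^\circ=$ `MSA`$(x_0,z_0)$. In each epoch, start from $\mathcal C=(y^\circ,x^\circ,-1)$ and repeat $\mathcal C\leftarrow$ `Raise`$(c^\circ,\mathcal C,0)$.
>
> **Procedure `Raise`$(c,(y,u,v),k)$.**
>
> 1. If $\|u-c\|\le12s$, query $(u,y)$ and set $w=p+4(u-c)$.
>    - (a) If $\|w\|>1/10$, return $(y,\ u-w/8,\ v+\gamma)$.
>    - (b) Otherwise, if $\|q\|>1/2$, return $(y+q/(8\|q\|),\ u,\ v+\gamma)$.
>    - (c) Otherwise, halt the algorithm and output $(u,y)$.
> 2. Otherwise, if $k=K$, compute $z'=$ `MSA`$(c,z^\circ)$ and $v'$ from (2). If $v'\ge v+\gamma$, return $(y',x',v+\gamma)$. If not, abandon the epoch and start a new one with $(c^\circ,z^\circ)=(c,z')$.
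> 3. Otherwise, set $e=s(u-c)/\|u-c\|$ and $\mathcal C'=(y,\ u+2e,\ v-4s\|u-c\|-2s^2)$. Execute $\mathcal C'\leftarrow$ `Raise`$(c+e,\mathcal C',k+1)$ twice. Writing $\mathcal C'=(y',u',\cdot)$, return
>    $$\Big(\tfrac14y+\tfrac34y',\ \ \tfrac14u+\tfrac34(u'-2e),\ \ v+\gamma\Big).$$

The averaging in Step 3 is the quadratic averaging used in convex minimization [3, 8]. Concavity lets us average the $y$-components along with the quadratics.

**Theorem 1.** *Under Assumptions 1 and 2 with $\delta\le\epsilon/200$, `RCA` outputs an $\epsilon$-stationary point. The number of queries is at most*

$$C\kappa\log^2(2\kappa)\Big(1+\frac{L\Delta}{\epsilon^2}\Big)e^{CH}+C\kappa\log^2\Big(2+\frac\Gamma\epsilon\Big).$$

**Remark 3.1.** The bound is polynomial for $H=O(\log\kappa)$, although the error in $\nabla M$ may then exceed $\epsilon$ by an unbounded factor. The constants are large and have not been optimized. The purpose of `RCA` is to establish the complexity.

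### 3.2 Smoothed gradient descent ascent

For small relative errors a single loop suffices. The following method is a simultaneous-update form of smoothed GDA [19, 20], and our proof uses the potential function of those papers.

> **Algorithm 3: Smoothed GDA.** Set $(x,y,c)=(x_0,y_0,x_0)$ and $\eta=1/1200$. Repeat the following.
>
> 1. Query $(x,y)$. If $\|(p,q)\|\le1/2$, output $(x,y)$.
> 2. Set $(x,y,c)\leftarrow(x,y,c)+\eta\big(-p-4(x-c),\ q,\ (x-c)/(64\kappa)\big)$.

**Theorem 2.** *Under Assumptions 1 and 3 with $\alpha\le1/(60\sqrt\kappa)$, Algorithm 3 outputs an $\epsilon$-stationary point after at most $1+C\kappa(L\Delta+\kappa\Gamma^2)/\epsilon^2$ queries.*

## 4 Lower Bounds

The exponential factor in Theorem 1 is unavoidable.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $L\ge\mu>0$, $0<\delta\le\epsilon$, $H\ge C$ and $d_1=d_2=d\ge C\kappa^5$. Consider any randomized algorithm that makes at most $e^{H/C}$ queries.*

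1. *There are a function $f$ satisfying Assumption 1 with $z_0=0$, $\Delta=C\epsilon^2/L$ and $\Gamma=C\epsilon$, and an oracle satisfying both Assumption 2 and Assumption 3 with $\alpha=\delta/\epsilon$, such that with probability at least $0.9$ the output $\hat x$ satisfies*
$$\|\nabla f(\hat x,y)\|>\epsilon\quad\text{for every }y.$$
2. *If also $d\ge\kappa^4e^{CH}$, the same holds for an oracle that returns $f(z)$ and $\nabla_xf(z)$ exactly.*

**Remark 4.1.** Taking $y$ to maximize $f(\hat x,\cdot)$ shows that $\|\nabla\Phi(\hat x)\|>\epsilon$ as well. The exponential dimension in Part 2 is necessary, because $d_1+d_2+1$ exact values determine a gradient to any accuracy.

The hard instance forces the algorithm to traverse a binary tree of depth $m\asymp H$. Each node has an entry coordinate and an exit coordinate in $x$, and one coordinate in $y$. Entering a node creates a gradient in its $y$-coordinate. Maximizing over that coordinate cancels the descent available below the node, which keeps $\Delta$ small. It also opens a shortcut to the node's exit.

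With exact gradients one can take the shortcut at the root. The biased oracle instead hides each $y$-coordinate until the algorithm reaches the corresponding exit, when the shortcut no longer helps. Only $m$ nodes are entered but not yet exited at any time. Hiding them all requires an error of order $\epsilon\sqrt{m/\kappa}$.

Theorems 1–3 give the following thresholds.

**Corollary 4.1.** *Let $\kappa\to\infty$, with $L\Delta/\epsilon^2$ and $\Gamma/\epsilon$ between a sufficiently large constant and $\kappa^{O(1)}$.*

1. *For absolute error $\delta\le\epsilon/200$, a number of queries polynomial in $\kappa$ and $d_1+d_2$ suffices if and only if $\delta=O(\epsilon\sqrt{\log\kappa/\kappa})$.*
2. *For relative error, such a number suffices if $\alpha\le1/(60\sqrt\kappa)$. It does not suffice if $\alpha^2\kappa/\log\kappa\to\infty$.*

## 5 Conclusions

The cost of gradient bias in nonconvex-strongly-concave minimax problems is $\exp(\Theta(\kappa\delta^2/\epsilon^2))$, up to polynomial factors. A bias that is harmless in minimization can thus make these problems intractable for every first-order method. We have not closed the factor $\sqrt{\log\kappa}$ in the relative-error threshold. Constrained maximization, and the smallest dimension in which the lower bound holds, also remain open.

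## Appendix A. Technical Preparations

In Appendices A–C we have $L=\epsilon=1$. The function $f_c$ is $3$-strongly convex and $5$-smooth in $x$, and $(1/\kappa)$-strongly concave in $y$. Let $(x_c^*,y_c^*)$ be its saddle point, and let $x_c(y)$ minimize $f_c(\cdot,y)$. Then $M(c)=\max_y\psi_c(y)$, and Danskin's theorem gives

$$\nabla_y\psi_c(y)=\nabla_yf(x_c(y),y),\qquad\nabla_c\psi_c(y)=4(c-x_c(y)),\qquad\nabla M(c)=4(c-x_c^*).$$

**Lemma A.1.** *For all $z,z',c,c'$,*

$$3\|x-x'\|^2+\tfrac1\kappa\|y-y'\|^2\le\tfrac13\|\nabla_xf_c(z)-\nabla_xf_c(z')\|^2+\kappa\|\nabla_yf(z)-\nabla_yf(z')\|^2,\tag{3}$$

$$\|\nabla_y\psi_c(y)-\nabla_yf(z)\|\le\|x-x_c(y)\|\le\tfrac13\|\nabla_xf_c(z)\|,\tag{4}$$

$$\|x_c(y)-x_{c'}(y')\|\le\tfrac13\|y-y'\|+\tfrac43\|c-c'\|,\qquad\|x_c^*-x_{c'}^*\|\le\tfrac43\|c-c'\|.\tag{5}$$

*Moreover, $\psi_c$ is $2$-smooth and $(1/\kappa)$-strongly concave.*

*Proof.* By strong convexity and strong concavity, the left side of (3) is at most

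$$\langle\nabla_xf_c(z)-\nabla_xf_c(z'),x-x'\rangle-\langle\nabla_yf(z)-\nabla_yf(z'),y-y'\rangle.$$

Cauchy–Schwarz bounds this by the geometric mean of the two sides of (3), which proves (3). Inequality (4) and the first part of (5) follow from smoothness of $f$ and $3$-strong convexity of $f_c(\cdot,y)$. The second part of (5) is (3) at the two saddle points. Smoothness of $\psi_c$ follows from (5), and a minimum of $(1/\kappa)$-strongly concave functions is $(1/\kappa)$-strongly concave. ∎

**Lemma A.2.** *Let $h$ be $\beta$-smooth and $\tau$-strongly convex. Consider steps $x\leftarrow x-g/\beta$, where $\|g-\nabla h(x)\|\le\xi$ and $\|g\|>3\xi$. Each step decreases $h$. If the initial gap is $D$, there are at most $C(\beta/\tau)\log(2+\beta D/\xi^2)$ such steps.*

*Proof.* We have $\|\nabla h(x)\|>2\xi$, so the gap before a step exceeds $2\xi^2/\beta$. The step decreases $h$ by at least

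$$\frac{\|\nabla h(x)\|^2-\xi^2}{2\beta}\ge\frac{3\|\nabla h(x)\|^2}{8\beta}.$$

It therefore multiplies the gap by at most $1-3\tau/(4\beta)$. ∎

**Lemma A.3.** *If $\|\nabla f_c\|\le\Gamma'$ at its starting point, `MSA` returns after $O(\kappa\log^2(\kappa(2+\Gamma')))$ queries. Its output $z$ satisfies*

$$\|\nabla_xf_c(z)\|\le4\delta,\qquad\|\nabla_yf(z)\|\le8\delta,\qquad f_c(z)-3H\le M(c)\le f_c(z)+32H.\tag{6}$$

*Outputs $z,z'$ at centers $c,c'$ satisfy*

$$\|x-x'\|\le\tfrac43\|c-c'\|+12\sqrt H,\qquad\|z-z'\|^2\le C\kappa(\|c-c'\|^2+H).\tag{7}$$

*Proof.* Before a $y$-step we have $\|\nabla_xf_c\|\le4\delta$. By (4), $q$ is then within $7\delta/3$ of $\nabla_y\psi_c(y)$. The initial gap of $\psi_c$ is at most $\kappa\Gamma'^2$, again by (4). Since $\delta\ge1/(200\sqrt\kappa)$, Lemma A.2 applied to $-\psi_c$ bounds the number of $y$-steps by $O(\kappa\log(\kappa(2+\Gamma')))$.

The gap of $\psi_c$ never increases, so each $y$-step has length $O(1+\sqrt\kappa\Gamma')$. Each run of $x$-steps thus starts with a gradient of this order. By Lemma A.2, the run has length $O(\log(\kappa(2+\Gamma')))$.

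The gradient bounds in (6) follow from the stopping rule. They imply

$$f_c(z)-\frac{(4\delta)^2}{6}\le\min_{x'}f_c(x',y)\le M(c)\le\max_{y'}f_c(x,y')\le f_c(z)+\frac{\kappa(8\delta)^2}{2},$$

which gives the rest of (6) because $\delta^2\le H$. For two outputs, the right side of (3) is at most $(8\delta+4\|c-c'\|)^2/3+256H$. This gives (7). ∎

## Appendix B. Convergence Analysis of `RCA` (Algorithm 2)

Fix an epoch. The function $r$ is $2\delta$-Lipschitz and satisfies $\nabla^2r\preceq I/\kappa$. Hence $h_c(x,\cdot)$ is concave. Also,

$$2\delta\|y-y^\circ\|\le r(y)\le2\delta\|y-y^\circ\|+4H.\tag{8}$$

**Lemma B.1.** *If `MSA` returns $z'$ at center $c$, then $(y',x',v)$ is a certificate at $c$ for every $v\le h_c(z')-1/2$. In particular, $(y^\circ,x^\circ,-1)$ is a certificate at $c^\circ$. Every certificate at $c^\circ$ has value at most $54H$.*

*Proof.* Strong convexity and (6) give

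$$h_c(x,y')\ge h_c(z')-4\delta\|x-x'\|+\tfrac32\|x-x'\|^2\ge h_c(z')-8\delta^2+\|x-x'\|^2.$$

This proves the first claim. The second follows from $h_{c^\circ}(z^\circ)=r(y^\circ)\ge0$. For the third, let $(y,u,v)$ be a certificate at $c^\circ$ and put $t=\|y-y^\circ\|$. By strong concavity, (6) and (8),

$$v\le h_{c^\circ}(x^\circ,y)\le10\delta t-\frac{t^2}{2\kappa}+4H\le54H.\qquad∎$$

**Lemma B.2.** *Given a certificate at $c$, Step 1 of `Raise` returns a certificate at $c$ or outputs a $1$-stationary point.*

*Proof.* Let $D(x)=h_c(x,y)-v-\|x-u\|^2$. This function is nonnegative, $1$-strongly convex and $3$-smooth, and $\|\nabla D(u)-w\|\le\delta$. Hence $D(u)\ge\|\nabla D(u)\|^2/6$, and

$$D(x)\ge D(u)+\langle w,x-u\rangle-\delta\|x-u\|+\tfrac12\|x-u\|^2.\tag{9}$$

In case (a), we use $D\ge D/4$ and (9) to get

$$h_c(x,y)\ge v+\frac{(\|w\|-\delta)^2}{24}-\frac{\delta^2}8-\frac{\|w\|^2}{64}+\Big\|x-u+\frac w8\Big\|^2.$$

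Since $\delta\le\|w\|/20$, the gain over $v$ is at least $\|w\|^2/50>1/5000>\gamma$.

In case (b), let $y^+=y+q/(8\|q\|)$. Smoothness of $f$ and the Lipschitz bound on $r$ give

$$h_c(x,y^+)-h_c(x,y)\ge\tfrac18\big(\|q\|-3\delta-\|x-u\|\big)-\tfrac1{128}.$$

Add (9), drop $D(u)\ge0$, and minimize over $\|x-u\|$. This yields

$$h_c(x,y^+)-v-\|x-u\|^2\ge\tfrac18\big(\tfrac12-3\delta\big)-\tfrac1{128}-\tfrac12\big(\tfrac1{10}+\delta+\tfrac18\big)^2>0.02>\gamma.$$

In case (c), $\|\nabla_xf(u,y)\|\le1/10+\delta+48s<1/4$ and $\|\nabla_yf(u,y)\|\le1/2+\delta$. Thus $\|\nabla f(u,y)\|<1$. ∎

**Lemma B.3.** *Suppose Step 3 is given a certificate at $c$. Then the initial $\mathcal C'$ is a certificate at $c+e$, and both recursive calls receive values at most $v-\gamma$. If these calls return certificates, so does Step 3.*

*Proof.* For every vector $e$, expanding the squares gives

$$\|x-u\|^2+2\|x-c-e\|^2-2\|x-c\|^2=\|x-u-2e\|^2-4\langle u-c,e\rangle-2\|e\|^2.\tag{10}$$

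Hence $\mathcal C'$ is a certificate at $c+e$. Its value is at most $v-48s^2=v-2\gamma$, and each call adds exactly $\gamma$.

After the two calls, apply (10) at $c+e$ with displacement $-e$. With $u_2=u'-2e$, we obtain the certificate

$$\big(y',\ u_2,\ v+2\gamma+4\langle u_2-u,e\rangle\big)$$

at $c$. Average it with $(y,u,v)$, using weights $3/4$ and $1/4$. By concavity of $h_c(x,\cdot)$, the result is a certificate with the returned $y$- and $u$-components. Its value is

$$v+\tfrac32\gamma+3\langle u_2-u,e\rangle+\tfrac3{16}\|u_2-u\|^2\ge v+\tfrac32\gamma-12s^2=v+\gamma.\qquad∎$$

**Lemma B.4.** *Suppose Step 2 is reached with $\|c-c^\circ\|\le Ks$ and $v\le54H-K\gamma$. Then it returns a certificate at $c$, or it starts a new epoch with $M(c)\le M(c^\circ)-1$.*

*Proof.* The average in (2) differs from $f(z')-f(z^\circ)$ by at most $\delta\|z'-z^\circ\|+\|z'-z^\circ\|^2/(2J)$. Therefore

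$$h_c(z')-2\delta\|z'-z^\circ\|-\tfrac32\le v'\le h_c(z')-\tfrac12.$$

If $v'\ge v+\gamma$, Lemma B.1 shows that the returned triple is a certificate. Otherwise (6), (8) and (7) give

$$\begin{aligned}M(c)-M(c^\circ)&\le h_c(z')-r(y')+35H\\&\le v'+\tfrac32+2\delta\|x'-x^\circ\|+35H\\&\le v+\gamma+\tfrac32+\tfrac83\delta sK+59H.\end{aligned}$$

Since $\tfrac83\delta s\le\gamma/2$, this is at most $113H+2-K\gamma/2\le-1$. ∎

**Proof of Theorem 1.** By induction along the execution, Lemmas B.1–B.4 show that every triple passed to or returned by `Raise` is a certificate. They also show that a call at depth $k$ has $\|c-c^\circ\|\le ks$ and $v\le54H-k\gamma$.

The root value starts at $-1$, grows by $\gamma$ with each completed call, and cannot exceed $54H$. An epoch therefore ends within $O(1+H)$ root calls. Each root call generates at most $2^{K+1}$ calls.

Step 1 uses one query. In Step 2, `MSA` starts with $\|\nabla f_c(z^\circ)\|\le12\delta+4Ks=O(\kappa)$, so it uses $O(\kappa\log^2(2\kappa))$ queries. By (7), $J=O(\kappa(1+H)^2)$. An epoch thus costs at most $C\kappa\log^2(2\kappa)e^{CH}$ queries.

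Each epoch either outputs a $1$-stationary point or decreases $M(c^\circ)$ by at least one. Hence there are at most $1+\Delta$ epochs. Adding the first call to `MSA` and undoing the scaling proves the theorem. ∎

## Appendix C. Convergence Analysis of Smoothed GDA (Algorithm 3)

**Proof of Theorem 2.** Define

$$W(x,y,c)=M(c)+\big(f_c(x,y)-\psi_c(y)\big)+\big(M(c)-\psi_c(y)\big)\ge\inf\Phi.$$

As functions of $(x,y,c)$, the terms $f_c$, $\psi_c$ and $M$ are $9$-, $10$- and $10$-smooth, by (5). So $W$ is $50$-smooth. By strong convexity, strong concavity and (4), initially $W-\inf\Phi\le\Delta+\kappa\Gamma^2$.

Put $S=\|\nabla_zf_c(z)\|$, $\rho=\|x-c\|$ and $N^2=S^2+\rho^2/(8\kappa)$. Then

$$\|\nabla f(z)\|^2\le(S+4\rho)^2\le129\kappa N^2.$$

Hence the norm $\xi$ of the oracle error satisfies $3\xi^2\le N^2/8$. The partial gradients of $W$ are

$$\nabla_xW=\nabla_xf_c,\qquad\nabla_yW=-\nabla_yf+e_1,\qquad\nabla_cW=4(c-x)+8(x_c(y)-x_c^*).$$

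By (4), $\|e_1\|\le\frac23\|\nabla_xf_c\|$. By (3) and (4), $\|x_c(y)-x_c^*\|\le S/3+\sqrt{\kappa/3}\,S\le\sqrt\kappa S$. The update direction $D$ therefore satisfies

$$\begin{aligned}\langle\nabla W,D\rangle&\le-\tfrac23S^2+\tfrac53\xi S-\frac{\rho^2}{16\kappa}+\frac{\rho S}{8\sqrt\kappa}\\&\le-\frac{S^2}4-\frac{\rho^2}{32\kappa}+3\xi^2\le-\frac{N^2}8.\end{aligned}$$

Also $\|D\|^2\le3N^2$. A step decreases $W$ by at least $\eta N^2/8-75\eta^2N^2=\eta N^2/16$.

While the algorithm runs, $\|\nabla f\|\ge1/3$, so each decrease is at least $1/(C\kappa)$. When it stops, $\|\nabla f\|\le1/(2(1-\alpha))\le1$. ∎

## Appendix D. Proof of the Lower Bound

We use chain constructions, random embeddings and a soft projection as in [4, 18]. Hiding small correlations in the oracle error is familiar from [9, 14]. The new component is the tree of shortcuts.

### D.1 The hard instance

Fix the constants

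$$\lambda=10^{-5},\qquad B=10^7,\qquad\theta=10^{-8},\qquad\nu=\theta/20,\qquad\epsilon_0=\nu/10.$$

We need the following scalar functions.

- Let $\sigma(t)$ be $0$ for $t\le1$, $3(t-1)^2-2(t-1)^3$ on $[1,2]$, and $1$ for $t\ge2$. Then $0\le\sigma'\le3/2$ and $|\sigma''|\le6$.
- Let $\chi(t)=\sigma((t+2)/4)$. It vanishes for $t\le2$, and $\chi'\le3/8$. We have $\chi\ge1/7$ on $[3,\infty)$ and $\chi'\ge1/4$ on $[3,5]$.
- Let $\phi(t)=\int_{-\infty}^t\min\{1,(5-|\tau|)_+\}\,d\tau$. Then $0\le\phi\le9$, $\phi'=1$ on $[-4,4]$, and $\phi'=0$ outside $(-5,5)$.
- Let $\pi(t)=B(\phi(t/B)-\phi(0))$. It is bounded and nondecreasing, equals $t$ on $[-4B,4B]$, and has $|\pi''|\le1/B$.

The nodes are the binary strings $\omega$ of length less than $m$, with root $\varnothing$. Node $\omega$ has coordinates $a_\omega$, $b_\omega$ and $Y_\omega$. Set $E_\omega=\phi(b_\omega)$ for a leaf, and otherwise

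$$E_\omega=\phi(a_{\omega0})+\sigma(b_{\omega0})\phi(a_{\omega1})+\sigma(b_{\omega1})\phi(b_\omega).$$

Thus $0\le E_\omega\le27$. Define

$$T_\omega=\pi(Y_\omega)\chi(a_\omega)-\theta\,\sigma(a_\omega)\sigma(Y_\omega)\phi(b_\omega)-\sigma(a_\omega-2)E_\omega,\qquad G=-\phi(a_\varnothing)+\sum_\omega T_\omega.$$

List the subtree of $\omega$ as $a_\omega$, then the subtree of $\omega0$, then that of $\omega1$, then $b_\omega$. This arranges the $a$- and $b$-coordinates as $X_1,\dots,X_n$, with $n=2^{m+1}-2$ and $X_n=b_\varnothing$. The coordinate $Y_\omega$ receives the same index as $b_\omega$.

Let $R=C_1\sqrt\kappa$. The absolute constant $C_1$ is chosen last and is sufficiently large. In Lemmas D.1–D.3 and the oracle estimates, no other constant depends on it.

Let $U$ and $V$ be matrices with unit columns $U_i,V_\omega\in\mathbb R^d$. Call them *incoherent* if distinct columns of the same matrix have inner product at most $R^{-4}$ in absolute value. Any $R^4$ or fewer such columns then have a Gram matrix of norm at most $2$.

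Let $P_R(x)=x/\sqrt{1+\|x\|^2/R^2}$. Its first and second derivatives have norms at most $1$ and $C/R$. Put

$$\bar x=P_R(x),\qquad\bar y=P_{R^2}(y),\qquad X=U^\top\bar x,\qquad Y=V^\top\bar y,$$

$$F(x,y)=G(X,Y)+\frac\nu2\|x\|^2-\frac\lambda2\|y\|^2.$$

### D.2 Properties of the instance

In this subsection $U$ and $V$ are incoherent. Call $\omega$ *active* if $a_\omega>1$. For other nodes, $T_\omega$ and its gradient vanish.

At most $2R^2$ nodes are active. Otherwise, $\lfloor2R^2\rfloor+1$ of them would violate the Gram bound $\sum a_\omega^2\le2\|\bar x\|^2\le2R^2$.

Each $T_\omega$ involves at most seven coordinates and has bounded first and second derivatives. Each coordinate occurs in at most two terms of $G$. So if $N$ nodes are active, then $\nabla G$ has $O(1+N)$ nonzero entries, each of size $O(1)$, and

$$\|U\nabla_XG\|+\|V\nabla_YG\|\le C\sqrt{1+N}\le CR.\tag{11}$$

**Lemma D.1.** *The function $F$ is $L_0$-smooth for an absolute constant $L_0$, and $\mu_0$-strongly concave in $y$ with $\mu_0=\lambda/2$. Also $\|\nabla F(0)\|=1$, and its value function has initial gap at most $C$.*

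*Proof.* The gradient of $F$ is locally Lipschitz and piecewise smooth, so it suffices to bound the Hessian almost everywhere. The Hessian of $G$ has norm $O(1)$ and is supported on $O(R^2)$ coordinates. By the Gram bound it contributes $O(1)$. By (11), the second derivatives of the two projections contribute $O(1)$ in $x$ and $O(1/R)$ in $y$. This proves smoothness.

The matrix $\nabla^2_{YY}G$ is diagonal and supported on the active nodes, with entries at most $1/B+54\theta$ in absolute value. Hence

$$\nabla_{yy}^2F\preceq\big(2/B+108\theta+C/R-\lambda\big)I\preceq-\tfrac\lambda2I.$$

At $x=0$ no node is active. So $\max_yF(0,y)=-\phi(0)$ and $\nabla F(0)=(-U_1,0)$.

For an arbitrary $x$, let $\mathcal A=\{\omega:a_\omega>3\}$ and $\bar y=350\sum_{\omega\in\mathcal A}V_\omega$. Then $\|\bar y\|^2\le2\cdot350^2|\mathcal A|\le R^4/2$. Thus $\bar y=P_{R^2}(y)$ for some $y$ with $\|y\|^2\le2\|\bar y\|^2$, and $\frac\lambda2\|y\|^2\le3|\mathcal A|$.

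By incoherence, $Y_\omega=350\cdot\mathbf 1_{\omega\in\mathcal A}+O(R^{-2})$. Without the error term, $T_\omega\ge50-9\theta-27>3$ on $\mathcal A$, and $T_\omega=0$ elsewhere. The error term changes each of the at most $2R^2$ active terms by $O(R^{-2})$. Therefore $F(x,y)\ge-C$. ∎

**Lemma D.2.** *If $\|\nabla_xF(z)\|\le\epsilon_0$ and $\|\nabla_yF(z)\|\le\sqrt\kappa$, then $X_n>4$.*

*Proof. Step 1: coordinate equations.* Let $Z=U\nabla_XG$, $e=\nabla_xF$ and $g=(1-\|\bar x\|^2/R^2)^{1/2}$. Then $\bar x=gx$, and the Jacobian of $P_R$ is $g(I-\bar x\bar x^\top/R^2)$. Hence

$$Z+\nu'\bar x=e/g,\qquad\text{where }\nu'=\nu/g^2-\langle\bar x,Z\rangle/R^2.\tag{12}$$

Taking the inner product with $\bar x$ and solving for $\nu'$ gives $\nu'=\nu/g^4-\langle e,\bar x\rangle/(g^3R^2)$. It follows that

$$\frac\nu{2g^4}\le\nu'\le\frac{3\nu}{2g^4},\qquad\|e/g\|\le\frac{\nu'}5.$$

Now take the inner product of (12) with $U_i$. The other columns contribute $O(R^{-2})$, so

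$$|\partial_{X_i}G+\nu'X_i|\le\nu'/2\quad\text{for every }i.\tag{13}$$

In the variable $y$, (11) gives $\lambda\|y\|\le\sqrt\kappa+CR$, so $\|y\|\le CR$. Then $\|\bar y-y\|=O(1/R)$, and the Jacobian of $P_{R^2}$ is $I+O(R^{-2})$. Therefore $e':=V\nabla_YG-\lambda\bar y$ has norm at most $2\sqrt\kappa$.

We have $\partial_{Y_\omega}G-\lambda Y_\omega=\langle V_\omega,e'\rangle+O(R^{-2})$. The sum of $\langle V_\omega,e'\rangle^2$ over active nodes is at most $8\kappa$. So all but $C\kappa$ active nodes satisfy

$$|\partial_{Y_\omega}G-\lambda Y_\omega|\le\lambda\nu/4.\tag{14}$$

Call these nodes *settled*.

*Step 2: few nodes are active.* Let $D_\omega\in[0,1]$ be the coefficient of $-\phi(a_\omega)$ in $G$. Explicitly,

$$D_\varnothing=1,\qquad D_{\omega0}=\sigma(a_\omega-2),\qquad D_{\omega1}=\sigma(a_\omega-2)\sigma(b_{\omega0}).$$

Fix a settled node and drop its subscript. We have

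$$\partial_YG=\pi'(Y)\chi(a)-\theta\sigma(a)\sigma'(Y)\phi(b).$$

This is nonnegative when $Y<0$, so (14) gives $Y\ge-\nu/4$. It is nonpositive when $a\le2$, in which case (14) gives $Y<1$. Thus $\sigma'(a)\sigma(Y)=0$ always. Since $a>1$, (13) yields

$$\partial_aG=\pi(Y)\chi'(a)-\sigma'(a-2)E-D\phi'(a)\le-\nu/4.\tag{15}$$

The first term exceeds $-\nu/4$. So one of the other two is nonzero, which forces $a<5$.

Suppose $3\le a<5$. Then $Y\ge200$, since otherwise $\partial_YG-\lambda Y\ge1/7-14\theta-200\lambda$, contrary to (14). The first term in (15) is then at least $50$, while the other two have total magnitude at most $42$. This contradicts (15).

Hence a settled node has $a<3$, and consequently $D>0$. It is therefore the root, or its parent has $a>3$ and is active but not settled. So at most $C\kappa$ nodes are active.

By (11) and (12), $\|\bar x\|\le C\sqrt\kappa\le R/2$. Thus $g^2\ge3/4$ and $\nu'\le3\nu$.

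*Step 3: propagation.* We claim that

$$\partial_{X_i}G\le-\theta\phi'(X_i)\quad\Longrightarrow\quad X_i>4.\tag{16}$$

Under the hypothesis, $\partial_{X_i}G+\nu'X_i$ is at most $-8\nu$ if $|X_i|\le4$, and at most $-4\nu'$ if $X_i<-4$. Both contradict (13).

Every term of $G$ is nonincreasing in each $X_i$, except for the terms $\pi(Y_\omega)\chi(a_\omega)$. We show by induction from the leaves that $D_\omega=1$ implies $b_\omega>4$.

If $a_\omega\ge2$ and $Y_\omega\ge2$, then $\partial_{b_\omega}G\le-\theta\phi'(b_\omega)$, and (16) gives $b_\omega>4$.

Otherwise $\pi(Y_\omega)\chi'(a_\omega)\le3/4$, and this product vanishes for $a_\omega\le2$. If $a_\omega\le4$, we would get $\partial_{a_\omega}G\le-\phi'(a_\omega)/4$, contrary to (16). So $a_\omega>4$. For a leaf, (16) now gives $b_\omega>4$. For any other node, $D_{\omega0}=1$, so $b_{\omega0}>4$ by induction. Then $D_{\omega1}=1$, so $b_{\omega1}>4$, and (16) gives $b_\omega>4$.

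Applying this to the root proves the lemma. ∎

**Lemma D.3.** *Suppose all coordinates of $(X,Y)$ with index greater than $k$ lie in $[-1,1]$. Then $\partial_{X_i}G=0$ for $i>k+1$. Among the derivatives $\partial_{Y_\omega}G$ with index greater than $k+1$, at most $m$ are nonzero, and these lie in $[0,1]$.*

*Proof.* For $i>k+1$, only the terms containing $\phi(X_i)$ can contribute to $\partial_{X_i}G$. Each has a factor $\sigma(X_{i-1})$, $\sigma(X_{i-1}-2)$, or $\sigma(Y_\omega)$ with $Y_\omega$ of index $i$. All these factors vanish.

If $Y_\omega$ has index greater than $k+1$, then $\partial_{Y_\omega}G=\chi(a_\omega)$. This is nonzero only if $a_\omega$ has index at most $k$. The index $k$ then lies in the list of the subtree of $\omega$, which holds for at most one node at each depth. ∎

### D.3 The oracles

Let $k(z)$ be the largest index of a coordinate of $(X,Y)$ with absolute value greater than $R^{-2}$, or $0$ if there is none. The gradient of $F$ is obtained from $\nabla G(X,Y)$ by the chain rule. We define two oracles by changing this vector before the chain rule is applied.

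- Oracle $\mathcal O_2$ sets to zero the entries of $\nabla_YG$ with index greater than $k(z)+1$. It also returns $F(z)$.
- Oracle $\mathcal O_1$ first replaces all coordinates of $(X,Y)$ with index greater than $k(z)$ by zero. It evaluates $\nabla G$ there, and then sets the same entries to zero as $\mathcal O_2$ does.

The replacement in $\mathcal O_1$ preserves the active set. It changes $O(R^2)$ entries of $\nabla G$ by $O(R^{-2})$ each. By Lemma D.3 and the Gram bound, both oracles therefore satisfy

$$\|p-\nabla_xF\|\le C/R,\qquad\|q-\nabla_yF\|\le\sqrt{2m}+C/R\le2\sqrt m.\tag{17}$$

The $x$-gradient of $\mathcal O_2$ is exact. Both oracles are exact when $k(z)=n$. In both, the modified vector is supported on indices at most $k(z)+1$.

**Lemma D.4.** *Let an algorithm make at most $n-1$ queries to $\mathcal O_1$ with $d\ge CR^8m$, or to $\mathcal O_2$ with $d\ge CR^8n^2$. There are incoherent $U,V$ for which its output satisfies $|X_n|\le1$ with probability at least $0.9$.*

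*Proof.* Draw all columns independently and uniformly from the unit sphere. Pad the run to $n-1$ queries, and regard the output as a last query $z_n$. For a column $u$ and an independent unit vector $w$,

$$\Pr\big(|\langle u,w\rangle|>R^{-4}\big)\le2e^{-d/(2R^8)}.\tag{18}$$

By a union bound, $U$ and $V$ are incoherent with probability at least $0.99$.

For $\mathcal O_1$, consider an auxiliary run in which query $t$ is answered with all columns of index greater than $t$ replaced by zero. There $z_t$ is independent of the columns of index at least $t$. Since $\|\bar x_t\|,\|\bar y_t\|\le R^2$, inequality (18) and a union bound show that, with probability at least $0.99$,

$$k(z_t)\le t-1\quad\text{for all }t\le n,\tag{19}$$

where $k$ is computed with the full matrices. On this event, the rounded coordinates are the same for the full and the truncated matrices, and answer $t$ uses only columns of index at most $t$. So the auxiliary and true runs coincide.

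For $\mathcal O_2$, the auxiliary run computes $X$, $Y$ and $F$ with the full matrices. It replaces the columns of index greater than $t$ by zero only when multiplying the modified gradient by $U$ and $V$.

Fix a column $U_j$, and condition on the other columns and on the algorithm's randomness. For $t\le j$, the query $z_t$ depends on $U_j$ only through its inner products with $\bar x_1,\dots,\bar x_{t-1}$. Orthonormalize $\bar x_1,\dots,\bar x_j$ in order. By rotation invariance, the inner products of $U_j$ with the resulting vectors are distributed as its first coordinates. So the projection of $U_j$ on their span has expected squared norm at most $n/d$. The same holds for the columns of $V$.

By Markov's inequality, all these projections have norm at most $R^{-4}$, except with probability $2n^2R^8/d\le0.01$. Then (19) holds, and again the two runs coincide.

In both cases, incoherence and (19) hold together with probability at least $0.98$. Averaging gives a fixed incoherent pair for which (19) holds with probability at least $0.9$. At $t=n$, it gives $|X_n|\le R^{-2}$. ∎

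**Proof of Theorem 3.** Set

$$m=\Big\lfloor\frac{\epsilon_0^2\mu_0H}{16L_0}\Big\rfloor,\qquad\rho_1=\frac{L_0\epsilon}{\epsilon_0L},\qquad\rho_2=\rho_1\sqrt{\frac{\kappa\mu_0}{L_0}},\qquad f(x,y)=\frac{\epsilon\rho_1}{\epsilon_0}F\Big(\frac x{\rho_1},\frac y{\rho_2}\Big),$$

and scale the oracles accordingly. Since $C\le H\le\kappa$, we have $2\le m\le\kappa$ and $\rho_1\le\rho_2\le\sqrt\kappa\,\rho_1$.

By Lemma D.1, $f$ is $L$-smooth and $\mu$-strongly concave in $y$. Its initial gap is at most $C\epsilon^2/L$, and $\|\nabla f(0)\|=\epsilon/\epsilon_0$.

By (17), the errors in the two blocks are at most

$$\frac\epsilon{\epsilon_0}\cdot\frac CR\le\frac\epsilon{2\sqrt\kappa}\le\frac\delta2\qquad\text{and}\qquad\frac\epsilon{\epsilon_0}\cdot\frac{\rho_1}{\rho_2}\cdot2\sqrt m\le\frac\delta2.$$

So Assumption 2 holds.

An $\epsilon$-stationary point of $f$ corresponds to a point satisfying the hypotheses of Lemma D.2. There $X_n>4$, so the oracles are exact. At every other point the error is at most $\delta<(\delta/\epsilon)\|\nabla f\|$. Thus Assumption 3 holds with $\alpha=\delta/\epsilon$.

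Finally, $n-1\ge2^m\ge e^{H/C}$. By Lemma D.4, the output has $|X_n|\le1$ with probability at least $0.9$. The coordinate $X_n$ depends only on $\hat x$, so no $y$ makes $(\hat x,y)$ $\epsilon$-stationary. Part 1 uses $\mathcal O_1$, for which $CR^8m=O(\kappa^5)$. Part 2 uses $\mathcal O_2$, for which $CR^8n^2\le\kappa^4e^{CH}$. ∎
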